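# A COMPUTATIONAL THRESHOLD IN STAR-CONVEX NON-NEGATIVE MATRIX FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the factors of a non-negative matrix factorization (NMF) are planted at random, the loss is convex on the segment from a random starting point to the planted solution. This property has been offered as a reason why NMF is easy in practice. We ask whether the planted model is itself easy to optimize. The answer depends on the rank $r=n^\gamma$ and on the skewness of the entries. For skewed entries, such as half-normal ones, we give a polynomial-time algorithm that removes all but a vanishing fraction of the initial loss when $\gamma<2/3$. For $2/3<\gamma<1$, every non-negative pair that removes all but a small constant fraction solves an estimation problem on which all polynomials of degree $n^\delta$ provably fail. For uniform entries this hard phase is all of $1/2<\gamma<1$. The limiting loss along the segment is the same strongly convex curve on both sides of the threshold.

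## 1 INTRODUCTION

NMF approximates a matrix $X$ by a product $UV$ of non-negative factors. The problem is NP-hard (Vavasis, 2009), but local methods often work well, and one would like a model of typical instances that explains why.

Bjorck et al. (2021), in work first circulated as *Star-Convexity in Non-Negative Matrix Factorization*, proposed such a model. They plant factors with iid entries and rank $r\asymp n^\gamma$, $\gamma\in[1/2,1]$, and show that the loss is typically convex between a random point and the planted solution. They suggest that this star-convexity accounts for efficient optimization, and that more parameters help. However, following the convex segment requires knowing its endpoint. To our knowledge, nobody has asked whether an efficient algorithm can reach low loss in this model.

We answer the question for every $\gamma\in(1/2,1)$ other than the threshold itself, with hardness understood in the low-degree sense. We give an algorithm for skewed entries that works up to rank $n^{2/3}$. We show that every approximate non-negative factorization reveals a constant fraction of the planted components, however badly conditioned it is. Finally, we show that low-degree polynomials cannot find these components above the threshold, even though the data are noiseless.

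## 2 NMF, STAR-CONVEXITY AND WEAK RECOVERY

For $X\in\mathbb R^{n\times m}$, the task is to minimize

$$\ell(U,V)=\tfrac12\|UV-X\|_F^2,\qquad U\in\mathbb R_+^{n\times r},\quad V\in\mathbb R_+^{r\times m}.$$

We use the model of Bjorck et al., with any exponent below one.

**Assumption 1.** *We have $X=U^*V^*$, where the entries of $U^*,V^*$ are iid from a fixed continuous law $\nu$ on $[0,\infty)$ that is bounded or is a Lipschitz image of a Gaussian. Moreover $m\asymp n$ and $r\asymp n^\gamma$ with $0<\gamma<1$.*

Let $\mu$ and $\sigma^2$ be the mean and variance of $\nu$. With $J$ an all-ones matrix, write

$$U^*=\mu J+\sigma Z,\qquad V^*=\mu J+\sigma W^T .$$

The entries of $Z$ and $W$ are copies of a standardized variable $\xi$ with cumulants $\kappa_j$. Let $k$ be the least $j\ge3$ with $\kappa_j\ne0$. It exists because $\xi$ is sub-Gaussian and not Gaussian. The half-normal law has $k=3$ and the uniform law has $k=4$.

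**Fact 1.** *Let $(U_1,V_1)$ be an independent copy of $(U^*,V^*)$, and let $\ell(\lambda)$ be the loss at $\lambda(U^*,V^*)+(1-\lambda)(U_1,V_1)$. In probability, uniformly in $\lambda\in[0,1]$,*

$$\frac{\ell(0)}{nmr}\to2\mu^2\sigma^2+\sigma^4,\qquad \frac{\ell''(\lambda)}{nmr}\to4\mu^2\sigma^2+6\sigma^4(2\lambda-1)^2 .$$

This is the star-convexity of Bjorck et al., which we verify in A.2. It also shows that $nmr$ is the natural scale of the loss.

The data do not determine the order of the columns $z_1,\dots,z_r$ of $Z$. We therefore measure recovery through the tensor

$$\mathbf T=\sum_{l=1}^r z_l^{\otimes4}.$$

All tensor norms are Frobenius norms. Any factorization can be turned into an estimate of $\mathbf T$ with one singular value decomposition.

**Definition 1.** *Given $U,V\ge0$, rescale the components so that every column of $U$ has mean one. A zero column is replaced by ones, and its row of $V$ by zeros. Let $X_c$ be $X$ with its row and column means removed. Take an SVD $X_cV^T=H_1\Sigma H_2^T$ in which the $r$ columns of $H_1$ span the column space of $X_c$. The **rounding** of $(U,V)$ is $\mathbf F=\sum_jh_j^{\otimes4}$, where the $h_j$ are the columns of $H=H_1H_2^T$.*

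## 3 PROVING THE THRESHOLD

The lower bound needs a Markov inequality for $\nu$. We check in A.2 that the half-normal and uniform laws satisfy it.

**Assumption 2.** *There are constants $C_0,b$ such that $\|g'\|_{L^2(\nu)}\le C_0D^b\|g\|_{L^2(\nu)}$ for all polynomials $g$ of degree at most $D$.*

**Theorem 1. (Main)** *Under Assumption 1 the following hold.*

*(a) If $k=3$ and $\gamma<2/3$, a randomized polynomial-time algorithm that knows $\nu$ finds, with probability $1-o(1)$, factors $U,V\ge0$ with*

$$\ell(U,V)\le C\Big(\frac rn+\frac{r^3}{n^2}\Big)(\log n)^6\,nmr=o(nmr).$$

*(b) There are constants $\varepsilon,c>0$ such that, with probability $1-o(1)$, the rounding of every pair $U,V\ge0$ with $\ell(U,V)\le\varepsilon\,nmr$ satisfies*

$$\langle\mathbf F,\mathbf T\rangle\ge c\,\|\mathbf F\|\,\|\mathbf T\| .$$

*(c) If Assumption 2 holds and $\gamma>2/k$, there is $\delta>0$ such that, for large $n$, every tensor-valued polynomial $\mathbf f$ of degree at most $n^\delta$ satisfies*

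$$\mathbb E\langle\mathbf f(X),\mathbf T\rangle\le n^{-\delta}\big(\mathbb E\|\mathbf f(X)\|^2\;\mathbb E\|\mathbf T\|^2\big)^{1/2}.$$

### 3.1 PROOF STRATEGY

**The algorithm.** A basis of the column space of $X$ gives $n$ samples of a linear mixture of $r$ independent skewed sources. We contract two empirical third-moment tensors along one index. The result is within about $r^{3/2}/n+\sqrt{r/n}$ of an orthogonal 4-tensor, which we decompose. Two convex programs then restore non-negativity.

**From low loss to recovery.** A good factor has the form $U\approx ZA+M$, where $M$ has small rank but may be very large. If the columns of the polar factor of $A$ were all spread out, the corresponding projections of $Z$ would look Gaussian. Their lower tails would then force $U$ to have negative entries. A count of sign patterns shows that $M$ cannot repair this.

**The lower bound.** The data are unchanged by any rotation of the latent space that fixes the all-ones vector. Cumulant bounds for estimation usually rely on additive noise, and we show that the randomness of the factors can play that role. We then bound the joint cumulants of the random rotation. Each further row of data contributes a factor $n/r^{k/2}$, which gives the exponent $2/k$.

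## 4 IMPLICATIONS FOR OPTIMIZATION

Table 1 summarizes Theorem 1. "Hard" means that reaching loss $\varepsilon\,nmr$ and rounding achieves a correlation that polynomials of degree $n^\delta$ cannot achieve.

Table 1: Phases of the planted model. Fact 1 holds in every cell.

| entries | $1/2<\gamma<2/3$ | $2/3<\gamma<1$ |
|---|---|---|
| half-normal | polynomial time | hard |
| uniform | hard | hard |

The curve in Fact 1 depends only on $\mu$ and $\sigma$. The threshold depends on the rank and the third cumulant, so the limiting curve cannot locate it. In particular, raising the rank at fixed $n$ adds parameters and moves the problem from the easy phase into the hard one.

All three parts of Theorem 1 are unconditional. Part (c), however, concerns a restricted class of estimators. Such bounds are standard evidence of hardness, but they do not exclude every efficient algorithm, and there are problems where they mislead (Zadik et al., 2022; Mao, 2026). We do not prove that gradient descent fails. We prove that if it succeeded in the hard phase, it would yield an estimator beating all polynomials of degree $n^\delta$.

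## 5 RELATED WORK

Provable NMF algorithms assume small rank or separability (Arora et al., 2012), or a warm start (Li et al., 2016). Theorem 1(a) needs none of these. The hardness results we know are worst-case (Vavasis, 2009; Arora et al., 2012; Vandaele, 2026). Furman et al. (2026) show that benign landscapes can coexist with worst-case hardness in tree tensor networks. Here the hard instances are the typical ones. Classical identifiability results for NMF concern exact factorizations with many zeros (Huang et al., 2014). Part (b) allows strictly positive factors and a constant fraction of the initial loss.

The closest statistical work is on independent component analysis. Auddy and Yuan (2023) give an efficient method for $n\gtrsim r^2$ samples. They also give a logarithmic-degree lower bound for recovering all directions, in the worst case over source laws. Our algorithm needs only about $r^{3/2}$ samples of skewed sources. Our lower bound holds for each fixed law, at polynomial degree, and against weak recovery. The exponent $k/2$ is familiar from models with a single non-Gaussian direction (Dudeja and Hsu, 2022; Tang et al., 2026). Those models hide that direction among Gaussian ones, and ours has no Gaussian component.

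Our cumulant argument extends the one Schramm and Wein (2022) gave for additive Gaussian noise. The fixed-degree asymptotics behind Lemma 5 are of the kind found by Collins and Śniady (2006). We make them uniform in the degree using rationality in the dimension, in the spirit of Chen et al. (2024). The tensor contraction in our algorithm comes from Hopkins et al. (2015), and Lemma 2 is a version of the method of Schramm and Steurer (2017). Counting low-rank matrices by sign patterns goes back to Alon et al. (1985).

## 6 CONCLUSIONS

The planted NMF model is star-convex along typical segments at every rank considered here, yet it has an easy phase and a low-degree hard phase. For half-normal entries they meet at rank $n^{2/3}$. The boundary exponents, the case $\gamma=1$, and the rank up to which gradient descent itself succeeds remain open.

## REFERENCES

- Alon, Frankl, Rödl (1985). Geometrical realization of set systems and probabilistic communication complexity. FOCS.
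- Arora, Ge, Kannan, Moitra (2012). Computing a nonnegative matrix factorization – provably. STOC.
- Auddy, Yuan (2023). Large dimensional independent component analysis. arXiv:2303.18156.
- Bjorck et al. (2021). Characterizing the loss landscape in non-negative matrix factorization. AAAI.
- Chen, Garza-Vargas, Tropp, van Handel (2024). A new approach to strong convergence.
- Collins, Śniady (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. Comm. Math. Phys.
- Dudeja, Hsu (2022). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.
- Furman, Wäldchen, Bei, Hodgkinson (2026). Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057.
- Hopkins, Shi, Steurer (2015). Tensor principal component analysis via sum-of-squares proofs. COLT.
- Huang, Sidiropoulos, Swami (2014). Non-negative matrix factorization revisited. IEEE Trans. Signal Process.
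- Li, Liang, Risteski (2016). Recovery guarantee of non-negative matrix factorization via alternating updates. arXiv:1611.03819.
- Mao (2026). The polynomial-time low-degree conjecture is false. arXiv:2607.20318.
- Pollack, Roy (1993). On the number of cells defined by a set of polynomials. C. R. Acad. Sci. Paris.
- Schramm, Steurer (2017). Fast and robust tensor decomposition with applications to dictionary learning. arXiv:1706.08672.
- Schramm, Wein (2022). Computational barriers to estimation from low-degree polynomials. Ann. Statist.
- Tang, Han, Zhang (2026). Statistical and computational limits for cumulant tensor inference. arXiv:2603.26029.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. Found. Comput. Math.
- Vandaele (2026). Strong NP-hardness of rank-2 nonnegative matrix factorization. arXiv:2610.21874.
- Vavasis (2009). On the complexity of nonnegative matrix factorization. SIAM J. Optim.
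- Vershynin (2018). *High-Dimensional Probability*.
- Warren (1968). Lower bounds for approximation by nonlinear manifolds. Trans. AMS.
- Zadik, Song, Wein, Bruna (2022). Lattice-based methods surpass sum-of-squares in clustering. COLT.

## A PROOFS

### A.1 OVERVIEW AND NOTATION

Section A.2 contains two preliminary checks. Sections A.3, A.4 and A.5 prove parts (a), (b) and (c), and auxiliary letters are local to each. Constants $c,C$ depend only on the model and may change between lines. We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the operator norm of a matrix. "With overwhelming probability" (w.o.p.) means with probability $1-n^{-\omega(1)}$. Algorithms use real arithmetic, and it suffices to solve their convex programs to inverse-polynomial accuracy.

We use two standard facts (Vershynin, 2018). First, a convex $L$-Lipschitz function $f$ of independent copies of $\xi$ satisfies

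$$P(|f-\mathbb Ef|>t)\le Ce^{-ct^2/L^2}.\tag1$$

Second, an $n\times r$ matrix $Z$ with iid standardized sub-Gaussian entries satisfies, w.o.p.,

$$\|Z^TZ/n-I\|+|Z^T\mathbf 1|/n\le C\sqrt{r/n}.\tag2$$

Let $Z_c,W_c$ be $Z,W$ with their column means removed. By (2), $\Sigma_Z=Z_c^TZ_c/n$ and $\Sigma_W=W_c^TW_c/m$ are $I+o(1)$ in operator norm. In particular $X_c=\sigma^2Z_cW_c^T$ and $X$ have rank $r$.

### A.2 BASIC FACTS

**Proof of Fact 1.** Put $q=\lambda^2+(1-\lambda)^2$. Each entry of the residual is a sum of $r$ iid centered terms of variance $(\mu^2+\sigma^2q)^2-2(\mu^2+\sigma^2\lambda)^2+(\mu^2+\sigma^2)^2$. Hence

$$\frac{\mathbb E\,\ell(\lambda)}{nmr}=2\mu^2\sigma^2(1-\lambda)^2+\frac{\sigma^4}2\,(q^2-2\lambda^2+1).$$

The entries have fourth moments $O(r^2)$, and two entries sharing no row or column are independent. So $\operatorname{Var}\ell(\lambda)=O(n^3r^2)=o((nmr)^2)$. A quartic is determined by five values, so its coefficients converge, and we may differentiate twice. ∎

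We include this check because Fact 10 in the first version of Bjorck et al. has a sign error. Its two terms cancel rather than add. Their star-convexity conclusion survives in the form above, but the margin at $\lambda=1/2$ comes entirely from $\mu>0$.

**Assumption 2 for the two examples.** On an interval of length $a$, the classical $L^2$ Markov inequality gives $\|g'\|_2\le CD^2a^{-1}\|g\|_2$. This covers the uniform law.

For the half-normal law, expansion in Legendre polynomials gives $|g'(u)|\le(Cu)^D\|g'\|_{L^2[0,1]}$ for $u\ge1$. So for a suitable integer $L=O(D)$, the interval $[0,L]$ carries at least half of $\int g'^2\,d\nu$. Cut $[0,L]$ into intervals of length $1/L$. The density varies by a bounded factor on each, so the Markov inequality gives Assumption 2 with $b=3$. ∎

### A.3 THE ALGORITHM BELOW THE THRESHOLD

Let $n'=\lfloor n/9\rfloor$. Let $\zeta\in\mathbb R^r$ have iid coordinates distributed as $(2\xi_1-\xi_2-\xi_3)/\sqrt6$. They have mean zero, variance one and third moment $\kappa=\kappa_3/\sqrt6\neq0$.

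**Lemma 1.** *Let $\Lambda$ be a fixed linear map, of polynomially bounded norm, from $\mathbb R^r$ to symmetric matrices of size at most $r$. Suppose $\|\Lambda(\zeta)\|\le\lambda$ w.o.p., where $\lambda\ge1$. Then w.o.p. the average of $n'$ independent copies of $\Lambda(\zeta)\otimes\zeta\zeta^T$ is within $\lambda\sqrt{r/n}\,\log n$ of its mean in operator norm.*

**Proof.** Truncate to the event $\|\Lambda(\zeta)\|\le\lambda$, $|\zeta|^2\le2r$. W.o.p. this changes no sample, and it changes the mean by $n^{-\omega(1)}$. The truncated matrix has norm at most $2\lambda r$ and second moment at most $2\lambda^2rI$. The matrix Bernstein inequality (Tropp, 2012) bounds the remaining failure probability by $2r^2e^{-c\log^2n}$. ∎

**Lemma 2.** *Let $o_1,\dots,o_r$ be an orthonormal basis and $S_0=\sum_l(o_l\otimes o_l)(o_l\otimes o_l)^T$. Given $\hat S$ with $\|\hat S-S_0\|\le\rho=o(1)$, a randomized polynomial-time algorithm returns, with probability $1-o(1)$, at least $(1-C\rho^2)r$ vectors that lie within $C\rho$ of distinct $o_l$ up to sign.*

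**Proof.** View $r^2\times r^2$ matrices as linear maps on $r\times r$ matrices, and let $G$ be a standard Gaussian $r\times r$ matrix. The best rank-$r$ approximation of $\hat S$ has squared Frobenius distance at most $8\rho^2r$ from $S_0$. Project it onto the convex set of maps $S$ with symmetric values and $\mathbb E\,S(G)^2\preceq I$. This set contains $S_0$, so the projection $S$ obeys the same distance bound. Hence all but $C\rho^2r$ indices $l$ are *good*, meaning $\|S(o_lo_l^T)-o_lo_l^T\|_F\le0.01$.

Fix a good $l$ and write $G=g\,o_lo_l^T+G^\perp$ with $g=o_l^TGo_l$. The two parts are independent, and $\mathbb E\,S(G^\perp)^2\preceq I$. The tail bound for matrix Gaussian series (Tropp, 2012) gives $\|S(G^\perp)\|\le3\sqrt{\log r}$ with probability at least $1/2$. Independently, $g\ge300\sqrt{\log r}$ with probability at least $r^{-C}$. On both events $\|S(G)/g-o_lo_l^T\|\le0.02$, so the top unit eigenvector $x$ of $S(G)$ has $\langle x,o_l\rangle^2\ge0.9$.

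For any unit $x$, the matrix $\hat S(xx^T)$ is within $\rho$ of $\sum_l\langle x,o_l\rangle^2o_lo_l^T$. Accept $x$ if $\|\hat S(xx^T)\|\ge0.8$, and output the top left singular vector of that matrix. Every output is within $C\rho$ of some $\pm o_l$. Polynomially many trials find every good $l$, and we discard duplicates. ∎

**Proof of Theorem 1(a).** *Whitening.* Compute a basis $Y=U^*M$ of the column space of $X$, where $M$ is unknown and invertible. From disjoint triples of rows form the vectors $y=(2Y_a-Y_b-Y_c)^T/(\sigma\sqrt6)$. Each equals $M^T\zeta$ for an independent copy of $\zeta$. Split them into three batches of size $n'$.

Change the basis so that batch 1 has empirical second moment $I$. Then $M=\Sigma^{-1/2}O$, where $O$ is orthogonal and $\Sigma$ is the empirical second moment of the $\zeta$ in batch 1. By (2), $K=MM^T=\Sigma^{-1}$ satisfies $\|K-I\|\le C\sqrt{r/n}$. We condition on batch 1.

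*The tensor.* Compute

$$\hat S=\frac1{\kappa^2n'^2}\sum_{y\in\text{batch }2}\ \sum_{y'\in\text{batch }3}\langle y,y'\rangle\;yy^T\otimes y'y'^T .$$

Then $\hat S=(M\otimes M)^TS(M\otimes M)$, where

$$S=\frac1{\kappa^2n'}\sum_{\zeta'\in\text{batch }3}R(K\zeta')\otimes\zeta'\zeta'^T,\qquad R(x)=\frac1{n'}\sum_{\zeta\in\text{batch }2}\langle\zeta,x\rangle\,\zeta\zeta^T .$$

For fixed $x$, Lemma 1 with a scalar $\Lambda$ and $\lambda=\log n$ gives, w.o.p.,

$$\|R(x)-\kappa\operatorname{diag}(x)\|\le|x|\sqrt{r/n}\,\log^2n.\tag3$$

The vector $K\zeta'$ is independent of batch 2. W.o.p. it has length at most $2\sqrt r$ and entries at most $\log n$ in absolute value. So $\|R(K\zeta')\|\le C(1+r/\sqrt n)\log^2n$ w.o.p. By Markov's inequality, w.o.p. over batch 2 this also holds w.o.p. over $\zeta'$.

Apply Lemma 1 again, conditionally on batch 2. It shows that $S$ is within $O(\rho)$ of its conditional mean $\kappa^{-1}\sum_lR(Ke_l)\otimes e_le_l^T$, where

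$$\rho=\big(\sqrt{r/n}+r^{3/2}/n\big)\log^3n=o(1).$$

This mean is block diagonal, and by (3) its $l$-th block is within $O(\rho)$ of $e_le_l^T$. Since $\|M-O\|=O(\rho)$, Lemma 2 applies to $\hat S$ with $o_l=O^Te_l$ and error $O(\rho)$.

*The components.* Let $Y_c=\sigma Z_cM$ be $Y$ with its column means removed. For each vector $x$ returned by Lemma 2, $Y_cx/\sigma$ is within $C\rho\sqrt n$ of some $\pm z_l$. As $\xi$ is not symmetric, we can fix $t$ with $\mathbb E\sin(t\xi)\ne0$. By Hoeffding's inequality, w.o.p. the average of $\sin(t\,\cdot)$ over the entries of every $z_l$ is within $o(1)$ of this value. This function is odd and Lipschitz, so it identifies each sign. Filling the missing columns with zeros and relabelling the planted components, we obtain $\hat Z$ with $\|\hat Z-Z\|_F^2\le C\rho^2nr$.

*The factors.* The vector $s=X\mathbf 1/(\mu m)$ equals $U^*\mathbf 1+(\sigma/\mu)U^*W^T\mathbf 1/m$. Thus $\mathbb E|s-U^*\mathbf 1|^2=O(r)$, and with probability $1-o(1)$ the convex set

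$$\{U\ge0:\ |U\mathbf 1-s|^2\le r\log n\}$$

contains $U^*$. Let $U$ be the projection of $\mu J+\sigma\hat Z$ onto this set, so that $\|U-U^*\|_F^2\le C\rho^2nr$. Let $V\ge0$ minimize $\ell(U,\cdot)$. Then

$$\ell(U,V)\le\tfrac12\|(U-U^*)V^*\|_F^2\le\mu^2m\,|(U-U^*)\mathbf 1|^2+\sigma^2\|W\|^2\|U-U^*\|_F^2\le C\rho^2nmr.\qquad∎$$

### A.4 LOW LOSS REVEALS THE PLANTED COMPONENTS

We write $Z_i$ for the $i$-th row of $Z$ and work on the event (2) for $Z$ and $W$.

**Lemma 3.** *There is $\eta_0\in(0,0.1)$ such that, for each fixed $\eta\in(0,\eta_0]$, the following holds with probability $1-o(1)$. If $U\in\mathbb R_+^{n\times r}$ has column means at most one and $B\in\mathbb R^{r\times r}$ satisfies $\|UB-U^*/\sigma\|_F^2\le\eta^2nr$, then fewer than $\eta^{3/2}r$ singular values of $B$ are at most $\eta$.*

**Proof.** Otherwise there is $P\in\mathbb R^{r\times p}$ with orthonormal columns, $p=\lceil\eta^{3/2}r\rceil$ and $\|BP\|\le\eta$. Write the rows of $BP$ as $\beta_ja_j$ with $\beta_j\ge0$ and $|a_j|=1$. Then $\sum_j\beta_j\le\eta\sqrt{rp}$. By Markov's inequality, at least half the rows $i$ satisfy both

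$$\sum_jU_{ij}\beta_j\le\Lambda:=4\eta\sqrt{rp}\qquad\text{and}\qquad|U_iB-U_i^*/\sigma|^2\le4\eta^2r\le p/100 .$$

For these rows, $U_iBP$ lies in the convex hull of $0,\Lambda a_1,\dots,\Lambda a_r$. Sample $s=\lceil1600\eta^2r\rceil$ of these points according to the convex weights (Maurey's argument). Some such average is within $\Lambda/\sqrt s\le\sqrt p/10$ of $U_iBP$. There are at most $\binom{r+s}s\le e^{C\eta^2\log(1/\eta)r}$ possible averages.

So half of the vectors $Z_iP$ lie within $\sqrt p/5$ of a set of that size which depends only on $(P,a_1,\dots,a_r)$. Move these parameters to an $n^{-10}$-net of size $e^{Cr^2\log n}$. The distance stays below $\sqrt p/4$.

For fixed $P$ and $y$, the function $|Z_iP-y|$ is convex and 1-Lipschitz in $Z_i$, with second moment at least $p$. By (1), it is below $\sqrt p/4$ with probability at most $Ce^{-cp}$. For small $\eta_0$, a union bound over the averages leaves $e^{-cp/2}$ per row. The total probability is at most $e^{Cr^2\log n}\,2^n\,e^{-cpn/4}$, which is $o(1)$ because $r\log n=o(n)$. ∎

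**Proof of Theorem 1(b).** We take $\varepsilon=\eta^4$ for a small constant $\eta$ chosen at the end. The other constants do not depend on $\eta$, and the events we use do not depend on $(U,V)$. Normalize $U$ as in Definition 1 and set

$$B=\frac{VW_c\Sigma_Z^{1/2}}{\sigma^2m},\qquad B'=\frac{U^TZ_c}{\sigma^2n}.$$

We have $XW_c=\sigma mU^*\Sigma_W$ and $X^TZ_c=\sigma nV^{*T}\Sigma_Z$. The bound on the loss therefore gives

$$\|UB-U^*/\sigma\|_F^2\le C\varepsilon nr,\quad\|V^TB'-V^{*T}/\sigma\|_F^2\le C\varepsilon mr,\quad\|\sigma^2B'^TB-I\|_F^2\le C\varepsilon r.\tag4$$

The third bound follows from the first on multiplying by $Z_c^T/n$.

*Step 1: most singular values of $B$ are bounded.* The row means $v_j$ of $V$ sum to the mean entry of $UV$, which is at most $2\mu^2r$. Let $\Delta=\operatorname{diag}(\max(v_j,1))$. Apply Lemma 3 at level $\eta_0$ to the transposed model, with the matrices $V^T\Delta^{-1}$ and $\Delta B'$. It shows that $\Delta B'$ has at least $0.9r$ singular values above $\eta_0$.

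At most $0.1r$ entries of $\Delta$ exceed $10(1+2\mu^2)$. So $|B'^Ty|\ge c|y|$ on a subspace $E_1$ of dimension at least $0.8r-1$. By (4), $|\sigma^2B'^TBx|\le2|x|$ on a subspace $E_2$ of dimension at least $0.9r$. The subspace $\{x\in E_2:Bx\in E_1\}$ has dimension at least $0.6r$, and on it $|Bx|\le L|x|$ for a constant $L$.

*Step 2: decomposing $U$.* For any SVD $B=\sum_is_ix_iy_i^T$, put

$$Q=\sum_iy_ix_i^T,\qquad A=\sum_{s_i>\eta}s_i^{-1}y_ix_i^T .$$

Step 1, together with Lemma 3 at the levels $\eta,2\eta,4\eta,\ldots$ up to $\eta_0$, gives

$$\langle Q,A\rangle\ge\frac r{2L},\qquad\|A\|_F^2\le C\eta^{-1/2}r.\tag5$$

The matrix $I-BA$ has rank less than $\eta^{3/2}r$. Let $M=U(I-BA)+(\mu/\sigma)JA$. By (4),

$$U=ZA+M+E,\qquad\operatorname{rank}M\le\eta^{3/2}r+1,\qquad\|E\|_F^2\le C\eta^2nr .$$

Let $K=\eta^{-2/3}$. Clip the entries of $M$ to $[-K,K]$ and round them to multiples of $\eta$, obtaining $\bar M$. Clipping is monotone and 1-Lipschitz, and $U\ge0$. So, entrywise,

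$$-e\le ZA+\bar M\le U+e,\qquad e:=|E|+(|ZA|-K)_++\eta.\tag6$$

Since $(|x|-K)_+\le x^2/K$, (5) shows that the mean entry of $e$ is at most $C\eta^{1/6}$.

*Step 3: testing the lower tail.* Fix a smooth non-increasing function $\varphi$ that equals 1 below $-4L-1$ and 0 above $-4L$. For a standard Gaussian $g$, put $p=\mathbb E\varphi(g)>0$. Then

$$\mathbb E\varphi'(g)=\mathbb E\,g\varphi(g)\le-4Lp .$$

Let $z$ be an independent copy of a row of $Z$. For a unit vector $q$, write $p(q)=\mathbb E\varphi(\langle z,q\rangle)$. We claim that

$$|p(q)-p|\le C\|q\|_4^2,\qquad\big|\mathbb E[z\,\varphi(\langle z,q\rangle)]-q\,\mathbb E\varphi'(g)\big|\le C\|q\|_4^2.\tag7$$

Indeed, replacing the coordinates of $z$ by Gaussians one at a time changes the means of $\varphi$ and $\varphi'$ by at most $C\|q\|_3^3\le C\|q\|_4^2$. Also, Taylor expansion in the $l$-th coordinate of $z$ shows that the $l$-th entry of $\mathbb E[z\,\varphi(\langle z,q\rangle)]$ is $q_l\,\mathbb E\varphi'(\langle z,q\rangle)+O(q_l^2)$. This proves (7).

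Let $q_j,a_j$ be the columns of $Q,A$, and define

$$\theta=\frac1r\sum_j\|q_j\|_4^4,\qquad\Phi_{ij}=\varphi(\langle Z_i,q_j\rangle)-p(q_j).$$

Pair the lower bound in (6) with $\varphi\in[0,1]$ and the upper bound with $p(q_j)\in[0,1]$. Since $U$ has column means one, (7) gives

$$\frac{\langle\Phi,ZA+\bar M\rangle}{nr}\ge-p-C\sqrt\theta-C\eta^{1/6}.\tag8$$

*Step 4: two upper bounds.* With probability $1-o(1)$, the average over $i$ of $(\varphi(\langle Z_i,q\rangle)-p(q))\langle Z_i,a\rangle$ is within $o(1)$ of its mean, uniformly over unit vectors $q,a$. This follows from the sub-Gaussian Hoeffding inequality and a net of size $e^{Cr\log n}$. With (5), (7) and Cauchy–Schwarz, we obtain

$$\frac{\langle\Phi,ZA\rangle}{nr}\le-2p+C\eta^{-1/4}\sqrt\theta+o(1).\tag9$$

To handle $\bar M$, recall that $s$ quadratic polynomials in $t\le s$ real variables have at most $(Cs/t)^t$ sign patterns (Warren, 1968; Pollack and Roy, 1993). The entries of $M$ are quadratic in $t\asymp\eta^{3/2}nr$ variables, and $\bar M$ is determined by $s\le CnrK/\eta$ signs. So there are at most $e^{C\eta^{3/2}\log(1/\eta)nr}$ possible matrices $\bar M$.

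Fix $\bar M$ and an orthogonal $Q$. Then $\langle\Phi,\bar M\rangle$ is a function of $Z$ with mean zero. Write $\varphi$ as a difference of convex Lipschitz functions, and split $\bar M$ into its positive and negative parts. This expresses $\langle\Phi,\bar M\rangle$ as a difference of convex $CK\sqrt{nr}$-Lipschitz functions of $Z$. Apply (1), with a union bound over $\bar M$ and over an $n^{-10}$-net of $e^{Cr^2\log n}$ orthogonal matrices. With probability $1-o(1)$, for all $\bar M$ and $Q$,

$$\frac{|\langle\Phi,\bar M\rangle|}{nr}\le CK\eta^{3/4}\sqrt{\log(1/\eta)}=C\eta^{1/12}\sqrt{\log(1/\eta)}.\tag{10}$$

For a small enough constant $\eta$, (8)–(10) give $p/2\le C\eta^{-1/4}\sqrt\theta$. Hence $\theta$ is bounded below by a positive constant.

*Step 5: the rounding.* We have $X_cV^T=\sigma^4m\,Z_c\Sigma_Z^{-1/2}B^T$, and $Z_c\Sigma_Z^{-1/2}/\sqrt n$ has orthonormal columns. So $H=Z_c\Sigma_Z^{-1/2}Q/\sqrt n$ for some SVD of $B$. Then $Z^TH/\sqrt n=\Sigma_Z^{1/2}Q$ differs from $Q$ by $o(1)$ in operator norm, and the fourth powers of the entries of the difference sum to $o(r)$. Therefore

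$$\langle\mathbf F,\mathbf T\rangle=\sum_{j,l}\langle h_j,z_l\rangle^4=(\theta+o(1))\,n^2r .$$

Finally, $\|\mathbf F\|^2=r$ and $\|\mathbf T\|^2\le r\|Z^TZ\|^4=(1+o(1))n^4r$. ∎

### A.5 THE LOWER BOUND ABOVE THE THRESHOLD

Stack $Z$ and $W$ into a matrix $\tilde Z$ with $N=n+m$ rows. Fix $u_1,\dots,u_r\in\mathbb R^{r-1}$ with $\langle u_l,u_{l'}\rangle=\mathbb 1_{l=l'}-1/r$. Let $R$ be an independent Haar orthogonal matrix of size $r-1$. The vectors $o_l=(r^{-1/2},Ru_l)$ are the rows of an orthogonal matrix $O$. Put $Y=\tilde ZO$.

The first column of $Y$ is $\tilde Z\mathbf 1/\sqrt r$, and $YY^T=\tilde Z\tilde Z^T$. Hence each entry

$$X_{ij}=\mu^2r+\mu\sigma\langle Z_i+W_j,\mathbf 1\rangle+\sigma^2\langle Z_i,W_j\rangle$$

is a fixed quadratic polynomial in $Y$. It therefore suffices to treat polynomials in $Y$. The next lemma, a variance bound of Bhattacharyya type, takes the place of additive noise.

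**Lemma 4.** *Let $\tau=(2\sigma C_0D^b)^{-1}$. Every polynomial $f$ of degree at most $D$ satisfies*

$$\mathbb Ef(Y)^2\ge\sum_{j=0}^D\frac{\tau^{2j}}{j!}\,\|\mathbb E\nabla^jf(Y)\|^2 .$$

**Proof.** Let $g$ be a univariate polynomial of degree at most $D$. Applying Assumption 2 repeatedly, starting from $g-\mathbb Eg(\xi)$, gives $(\mathbb Eg^{(j)}(\xi))^2\le(2\tau)^{-2j}\operatorname{Var}g(\xi)$ for $j\ge1$. So the linear map

$$g\mapsto\big(\tau^j\,\mathbb Eg^{(j)}(\xi)/\sqrt{j!}\big)_{0\le j\le D}$$

is a contraction from $L^2$ to $\ell^2$. Its tensor powers are also contractions. Since $\|\mathbb E\nabla^jf\|^2/j!=\sum_{|\alpha|=j}(\mathbb E\partial^\alpha f)^2/\alpha!$, this proves the inequality with $\tilde Z$ in place of $Y$.

For fixed $O$, apply it to $\tilde Z\mapsto f(\tilde ZO)$. Tensor norms are invariant under orthogonal changes of variables, so the inequality holds conditionally on $O$. Average over $O$ and use Jensen's inequality. ∎

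Let $P_d=\sum_lo_l^{\otimes d}$. The joint cumulant of such tensors is taken entrywise:

$$\operatorname{cum}(P_{d_1},\dots,P_{d_v})=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\ \bigotimes_{I\in\mathcal P}\mathbb E\bigotimes_{s\in I}P_{d_s}.$$

Here $\mathcal P$ ranges over partitions of $\{1,\dots,v\}$, and the tensor slots keep their original positions.

**Lemma 5.** *If $d_1,\dots,d_v\ge3$ have sum $d$ and $r\ge2d^2$, then*

$$\|\operatorname{cum}(P_{d_1},\dots,P_{d_v})\|\le(6d^2)^d\,r^{1-d/4}.$$

**Proof.** *Expansion.* Regard $P_{d_s}$ as a vertex with $d_s$ legs. On each leg write $o_l=r^{-1/2}e_1+(0,Ru_l)$, and let $S$ be the set of legs that take the second term.

Suppose $|S|=2h$. For a pairing $\pi$ of $S$, let $\Delta_\pi$ be the tensor that places the identity of $\mathbb R^{r-1}$ on each pair. Its norm is $(r-1)^{h/2}$. Let $\operatorname{dist}(\pi,\pi')$ be $h$ minus the number of cycles of $\pi\cup\pi'$, and define the matrix $\Gamma(z)_{\pi\pi'}=(z-1)^{-\operatorname{dist}(\pi,\pi')}$. The Weingarten formula (Collins and Śniady, 2006) states that

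$$\mathbb E\bigotimes_{a\in S}Rx_a=(r-1)^{-h}\sum_{\pi,\pi'}\Delta_\pi\,\big(\Gamma(r)^{-1}\big)_{\pi\pi'}\prod_{\{a,a'\}\in\pi'}\langle x_a,x_{a'}\rangle .$$

The expectation vanishes for an odd number of legs.

Fix $(S,\pi)$ and a set $I$ of vertices. Put $w_I=0$ if a pair of $\pi$ joins $I$ to its complement. Otherwise put

$$w_I(z)=\sum_{\pi'}\big(\Gamma_I(z)^{-1}\big)_{\pi_I\pi'}\sum_{F\subseteq\pi'}(-1/z)^{|\pi'\setminus F|}\,z^{\operatorname{comp}(F)}.$$

Here $\pi_I$, $\pi'$ and $\Gamma_I$ refer to the legs of $S$ at vertices in $I$, and $\operatorname{comp}(F)$ counts the components of the graph on $I$ with edge set $F$. At $z=r$, the inner sum is the sum of $\prod(\mathbb 1_{l=l'}-1/r)$ over all labellings of the vertices. Define

$$c_\pi(z)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{I\in\mathcal P}w_I(z).$$

The cumulant equals $\sum_{S,\pi}r^{-(d-2h)/2}(r-1)^{-h}c_\pi(r)\;e_1^{\otimes S^c}\otimes\Delta_\pi$. There are at most $d^d$ pairs $(S,\pi)$, and $h\le d/2$. So the norm of the cumulant is at most $(2d)^dr^{-d/4}\max|c_\pi(r)|$. It remains to prove $|c_\pi(r)|\le(3d)^dr$.

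*A bound on a circle.* For $|z|\ge z_0:=2d^2$, the absolute row sums of $\Gamma(z)$ equal $\prod_{i<h}(1+2i/|z-1|)\le e^{1/4}$. The diagonal entries are one, so $\Gamma(z)^{-1}$ is analytic there and has absolute row sums at most 2. The same holds for each $\Gamma_I$. Since $\sum_{\mathcal P}(|\mathcal P|-1)!\le v^v$ and $v\le d/3$, on the circle $|z|=z_0$ we have

$$|c_\pi(z)|\le(2vz_0)^v\,2^h\le(3d)^d .$$

*Growth at infinity.* We claim that $c_\pi(z)=O(z)$ as $z\to\infty$. First replace every $\Gamma_I^{-1}$ by $\Gamma_I^q$, for a positive integer $q$. Then $w_I$ is a sum over configurations $(\pi_0=\pi_I,\pi_1,\dots,\pi_q,F\subseteq\pi_q)$ with weights

$$(z-1)^{-\sum_i\operatorname{dist}(\pi_{i-1},\pi_i)}\,(-1/z)^{|\pi_q\setminus F|}\,z^{\operatorname{comp}(F)} .$$

A weight factorizes over the components of the graph formed by all pairs of $\pi_0,\dots,\pi_q$. By Möbius inversion, $c_\pi$ is the total weight of the configurations for which this graph is connected on all $v$ vertices.

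Build such a graph starting from $F$. Adding the pairs of $\pi_q\setminus F$ lowers the number of components by at most $|\pi_q\setminus F|$. Adding $\pi_{i-1}$ to a graph that contains $\pi_i$ lowers it by at most $\operatorname{dist}(\pi_{i-1},\pi_i)$, because a cycle with $a$ pairs from $\pi_i$ meets at most $a$ components. One component remains at the end, so

$$\operatorname{comp}(F)-|\pi_q\setminus F|-\sum_i\operatorname{dist}(\pi_{i-1},\pi_i)\le1 .$$

Every connected configuration therefore has weight $O(z)$.

Since $\Gamma_I=I+O(1/z)$, the binomial series shows that each Laurent coefficient of $c_\pi$ at infinity is a polynomial in $q$, valid also at $q=-1$. The coefficients of $z^2,z^3,\dots$ vanish for all positive integers $q$, and hence for $q=-1$. This proves the claim.

Thus $c_\pi(z)/z$ is analytic on $|z|\ge z_0$, including infinity. The maximum principle gives $|c_\pi(r)|\le(3d)^dr$. ∎

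**Proof of Theorem 1(c).** Consider first an entry of $\mathbf T$ with distinct indices, say $x=\sum_lZ_{1l}Z_{2l}Z_{3l}Z_{4l}$. It has $\mathbb Ex^2=r$. For $\Theta\in\mathbb R^{N\times r}$ near zero, expand

$$\frac{\mathbb E\,xe^{\langle\Theta,Y\rangle}}{\mathbb E\,e^{\langle\Theta,Y\rangle}}=\sum_j\langle G_j,\Theta^{\otimes j}\rangle,\tag{11}$$

where the tensors $G_j$ need not be symmetric. Multiplying by the denominator and comparing coefficients of $\Theta$ shows that $\mathbb E\,xf(Y)=\sum_j\langle G_j,\mathbb E\nabla^jf(Y)\rangle$ for every polynomial $f$. If $f$ has degree at most $D$, Cauchy–Schwarz and Lemma 4 give

$$\big(\mathbb E\,xf(Y)\big)^2\le\mathbb Ef(Y)^2\,\sum_{j\le D}j!\,\tau^{-2j}\|G_j\|^2.\tag{12}$$

Let $\psi(s)=\log\mathbb Ee^{s\xi}$, and let $\theta_i$ be the rows of $\Theta$. Given $O$, the expectation of $e^{\langle\Theta,Y\rangle}$ is $\exp\sum_{i,l}\psi(\langle o_l,\theta_i\rangle)$. The quadratic part of the exponent is $\|\Theta\|_F^2/2$. It does not depend on $O$ and cancels in (11). Hence (11) equals

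$$\frac{\mathbb E_O[Ae^B]}{\mathbb E_O[e^B]}=\sum_{t\ge0}\frac1{t!}\operatorname{cum}(A,\underbrace{B,\dots,B}_t),$$

where

$$A=\sum_l\prod_{i=1}^4\psi'(\langle o_l,\theta_i\rangle),\qquad B=\sum_{d\ge k}\frac{\kappa_d}{d!}\sum_{i=1}^N\langle P_d,\theta_i^{\otimes d}\rangle .$$

Expand $\psi'(s)=\sum_{a\ge1}\kappa_{a+1}s^a/a!$. The terms of degree $j$ in $\Theta$ are indexed by compositions

$$j=a_1+\dots+a_4+d_1+\dots+d_t,\qquad a_i\ge1,\quad d_s\ge k .$$

There are at most $2^j$ of these, and each has $t\le(j-4)/k$. Each carries a scalar coefficient of size at most $C^j$, since $\psi$ is analytic near zero. Its tensor is the product of $\operatorname{cum}(P_{a_1+\dots+a_4},P_{d_1},\dots,P_{d_t})$ on the column indices and

$$\bigotimes_{i=1}^4e_i^{\otimes a_i}\otimes\bigotimes_{s=1}^t\Big(\sum_{i=1}^Ne_i^{\otimes d_s}\Big)$$

on the row indices. The latter has norm $N^{t/2}$. So $G_j=0$ for $j<4$. For $4\le j\le D$ and $2D^2\le r$, Lemma 5 gives

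$$\|G_j\|\le(Cj^2)^j\,r^{1-j/4}N^{(j-4)/(2k)}=(Cj^2)^j\,\big(N^{2/k}/r\big)^{(j-4)/4}.$$

Take $D=2\lfloor n^\delta\rfloor$. Since $\gamma>2/k$, the ratio $N^{2/k}/r$ is polynomially small. For small $\delta$, the sum in (12) is therefore at most

$$\sum_{j\ge4}(CD^{2b+5})^j\big(N^{2/k}/r\big)^{(j-4)/2}\le CD^{8b+20}.$$

By symmetry and Cauchy–Schwarz, the entries with distinct indices contribute at most $CD^{4b+10}n^2(\mathbb E\|\mathbf f\|^2)^{1/2}$ to $\mathbb E\langle\mathbf f,\mathbf T\rangle$.

There are $O(n^3)$ other entries of $\mathbf T$. Those in which some index occurs exactly once have second moment $O(r)$. The remaining $O(n^2)$ have second moment $O(r^2)$. Together they contribute at most $C(n^3r\,\mathbb E\|\mathbf f\|^2)^{1/2}$. Since $\mathbb E\|\mathbf T\|^2\ge cn^4r$, we conclude that

$$\frac{\mathbb E\langle\mathbf f,\mathbf T\rangle}{(\mathbb E\|\mathbf f\|^2\,\mathbb E\|\mathbf T\|^2)^{1/2}}\le\frac{CD^{4b+10}}{\sqrt r}+\frac C{\sqrt n}\le n^{-\delta}$$

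for small $\delta$ and large $n$. ∎
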